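# Polynomial-Time Mechanisms with Nearly Optimal Stability in Max-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mei, Yang and Cao (2025) studied max-flow games on acyclic networks with private capacities. Their minimal-cut mechanism is truthful, strongly individually rational, split-proof, merge-proof and cross monotone. We show that it is #P-hard to compute and may pay a coalition an exponentially small fraction of its value. We then construct a polynomial-time mechanism with the same five properties that pays every coalition at least a $1/K$ fraction of its value, where
$$K\le \min\{\,m,\ 3\sqrt{mL},\ 3n\sqrt{\ln n}\,\}.$$
Here $n$ is the number of nodes, $m$ is the number of edges with parallel edges counted once, and $L$ is the length of a longest path. When parallel edges are unrestricted, no cross monotone mechanism guarantees more than $1/L$. Our worst-case guarantee is therefore optimal as a function of $m$, and optimal up to $O(\sqrt{\log n})$ as a function of $n$. On series-parallel networks, a second mechanism attains $1/L$ exactly.

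## 1 Introduction

In a max-flow game, the edges of a directed network belong to different players, and a coalition earns the largest flow that its edges can carry from the source to the sink. If capacities are known, a stable division of the revenue is easy to find. Paying the edges of a minimum cut their capacities leaves no coalition better off alone (Kalai and Zemel, 1982).

Private capacities change this picture, since a player can enter a minimum cut by withholding capacity. Huang et al. (2025) showed that every rule selecting from the core can be manipulated. Their main theorem gives a rule, the minimal-cut (MC) mechanism, that is truthful and has four further incentive and fairness properties.

That theorem leaves two issues open. The MC mechanism sums over all minimal cuts, and its authors ask whether it can be computed efficiently. They also observe that it can leave the core, and no bound is given on how much a coalition may lose by participating.

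This paper strengthens their theorem in both respects. We keep all five properties, compute the payoffs in polynomial time, and give every coalition a guarantee that is nearly the best possible in the worst case.

### 1.1 Main results

Networks are acyclic, with one source and one sink. The five properties are dominant strategy incentive compatibility (DSIC), strong individual rationality (SIR), split-proofness (SP), merge-proofness (MP) and cross monotonicity (CM). As in the analysis of Huang et al., CM concerns capacity increases that are fully converted into flow. We measure stability by the *core ratio*, the fraction of its own value that every coalition is sure to receive.

We first examine the MC mechanism. Computing it is #P-hard (Proposition 1), and its core ratio can be $2^{2-n}$ or less (Example 1).

We then introduce the *floored marginal-contribution* (FM) mechanism. Our main result is that it has all five properties, needs only $m+1$ max-flow computations, and has core ratio at least $1/\min\{m,3\sqrt{mL},3n\sqrt{\ln n}\}$ (Theorem 1). A version with ratio at least $1/m$ needs one max-flow computation and remains truthful when players own several edges (Proposition 3).

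Finally, we prove limits, allowing arbitrarily many parallel edges. CM alone restricts the core ratio to $1/L$ on every topology (Theorem 2). This bound is attained on series-parallel networks (Proposition 4). It is not attainable in general: for some topologies with $L=3$, DSIC and CM force a ratio of $O(m^{-1/7})$ (Proposition 5). Table 1 gives the worst-case comparison.

**Table 1: Mechanisms satisfying DSIC, SIR, SP, MP and CM**

| | Computation | Core ratio in $n$ | Core ratio in $m$ |
|---|---|---|---|
| MC mechanism | #P-hard | $\le 2^{2-n}$ | $\le 2^{-m/2}$ ($m$ even) |
| FM mechanism | polynomial | $\ge 1/(3n\sqrt{\ln n})$ | $1/m$ |
| Any such mechanism | | $\le 1/(n-1)$ | $\le 1/m$ |

### 1.2 Literature review

The closest work is Huang et al. (2025). We take from it the model, the five properties, the separate treatment of source-to-sink edges, and proportional division among parallel edges. Our stability certificate is a scaled form of the minimum-cut allocation of Kalai and Zemel (1982).

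With public capacities, Liu et al. (2024) characterized the approximate core of unit-capacity flow games with public arcs, and Xiao et al. (2026) characterized convex flow games. Conflicts between monotonicity and the core go back to Young (1985). Kumabe and Yoshida (2024) relaxed the core in order to obtain Lipschitz continuous allocations for other optimization games. Our impossibility proofs use averaging in the spirit of Immorlica et al. (2008), whose notion of cross monotonicity for cost sharing differs from the one used here.

Several tools come from elsewhere. Truncating claims at the amount to be divided is standard in bankruptcy problems (Curiel et al., 1987). Weighting an edge by its span in a topological order, so that the reciprocal weights sum to $O(n\log n)$, is a device used in the max-flow algorithm of Bernstein et al. (2024). The unique-path graph in Appendix A follows Hesse (2003) and Coppersmith and Elkin (2006).

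## 2 Preliminaries

### 2.1 Model

**Networks.** A network is an acyclic directed multigraph $(V,E)$ with source $s$, sink $t$ and positive capacities, in which every node and edge lies on an $s$-$t$ path. A *bundle* is the set of all edges with a given tail and head. The *skeleton* $G=(V,B)$ has one edge for each nonempty bundle. We write $n=|V|$ and $m=|B|$. The *depth* $L$ is the largest number of edges on an $s$-$t$ path. A cut is a set of edges, or of bundles, that meets every $s$-$t$ path.

**Mechanisms.** Each edge is a player, who reports a positive capacity no larger than her true one. We write $c$ for the reports and $v(S)$ for the max-flow value of $S\subseteq E$ under $c$. A mechanism $\phi$ assigns to every network and report vector payoffs $\phi_e(c)$ summing to $v(E)$. Let $\phi(S)=\sum_{e\in S}\phi_e(c)$. The five properties are as follows.

- **DSIC:** $\phi_e(c)$ is nondecreasing in $c_e$. As players can only under-report, this says that truth-telling is dominant for all true capacities.
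- **SIR:** $\phi_e(c)\ge v(\{e\})$ and $\phi_e(c)>0$ for every $e$.
- **SP:** Replacing an edge by two parallel edges of the same total capacity does not raise its total payoff.
- **MP:** Replacing two parallel edges by one edge of the same total capacity does not raise their total payoff.
- **CM:** If raising $c_e$ by $x>0$ raises $v(E)$ by $x$, then no other player's payoff falls.

**Remark 1.** This is the form of CM proved in Section 4.3 of Huang et al. (2025). Their mechanism does not satisfy CM for increases that continue after the flow has stopped growing. For example, take two parallel unit edges followed by an edge of capacity 3. Raising one unit edge to 5 lowers the MC payoff of the other from $1/2$ to $1/4$.

**Definition 1.** The *core ratio* of $\phi$ on a skeleton $G$ is the largest $\alpha$ such that $\phi(S)\ge\alpha\,v(S)$ for all networks with skeleton $G$, all reports and all coalitions $S$.

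Ratio 1 means core selection. The definition puts no limit on the number of players in a bundle.

### 2.2 Marginal contributions

Let $C_b=\sum_{e\in b}c_e$ be the capacity of bundle $b$. Let $F$ be the max-flow value and $F_{-b}$ the max-flow value without $b$. The *marginal contribution* of $b$ is $\mu_b=F-F_{-b}$.

By the max-flow min-cut theorem, $F$ and $F_{-b}$ are continuous and piecewise linear in each bundle capacity, with slopes 0 or 1. The following facts are standard. The number $x_a^*$ is the critical value of Shapley (1961).

**Lemma 1.**

(a) *Fix the capacities of all bundles except $a$. There is $x_a^*\in[0,\infty]$ with $F=F_{-a}+\min\{C_a,x_a^*\}$, and one cut containing $a$ is minimum for all $C_a\le x_a^*$.*

(b) *We have $0\le\mu_b\le\min\{C_b,F\}$, and $\mu_b=C_b$ if $b$ lies in a minimum cut.*

(c) *If bundles have lengths $\ell_b>0$ and every $s$-$t$ path has length at most $\Lambda$, then $\sum_b\ell_b\mu_b\le\Lambda F$.*

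*Proof.* The cheapest cut containing $a$ has capacity $F_{-a}+C_a$. The least capacity of a cut avoiding $a$ is a constant, possibly infinite, that is at least $F_{-a}$. This gives (a).

Decompose a maximum flow $f$ into paths. Discarding the paths through $b$ shows that $\mu_b\le f_b\le\min\{C_b,F\}$. If $b$ lies in a minimum cut, that cut gives $F_{-b}\le F-C_b$. This proves (b). Summing over the paths gives $\sum_b\ell_bf_b\le\Lambda F$, which proves (c). ∎

## 3 The Minimal-Cut Mechanism

On a network without $s$-$t$ edges, let $\mathbf M$ be the family of inclusion-minimal cuts. The mechanism of Huang et al. (2025) pays
$$MC_e(c)=\frac{F}{|\mathbf M|}\sum_{M\in\mathbf M:\ e\in M}\frac{c_e}{c(M)}.$$

**Proposition 1.** *Computing the MC payoffs for capacities given in binary is #P-hard, even at depth three.*

*Proof.* Counting the independent sets of a bipartite graph is #P-complete (Provan and Ball, 1983). Take such a graph with sides $A,A'$ and $k$ vertices. Direct its edges from $A$ to $A'$ and give them capacity $H=k2^k$. For each vertex $u$, add unit edges $(s,u)$ and $(u,t)$. Then $F=k$.

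For $X\subseteq A\cup A'$, let $M_X$ be the set of edges leaving $X\cup\{s\}$. Every minimal cut has this form, and the $2^k$ sets $M_X$ are distinct. Each edge of $M_X$ lies on an $s$-$t$ path of length two or three that meets $M_X$ only once. Hence every $M_X$ is minimal.

The cut $M_X$ contains exactly $k$ unit edges and some number $d(X)$ of edges of capacity $H$. The total payoff $U$ of the unit edges therefore satisfies
$$\frac{2^kU}{k}=\sum_X\frac{k}{k+H\,d(X)}.$$
Terms with $d(X)=0$ equal 1, and the remaining terms sum to less than 1. Moreover, $d(X)=0$ exactly when $(X\cap A)\cup(A'\setminus X)$ is independent. Thus $\lfloor 2^kU/k\rfloor$ is the number of independent sets. ∎

**Example 1 (MC has an exponentially small core ratio).** Let the skeleton consist of $k$ paths $s\to u_i\to t$, so that $n=k+2$ and $m=2k$. Each bundle $(s,u_i)$ is one unit edge. Each bundle $(u_i,t)$ has two edges, of capacities $1$ and $H$.

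There are $2^k$ minimal cuts. As $H\to\infty$, only the cut at the source has bounded capacity. The two unit edges at $u_1$ form a coalition of value 1, and their total payoff tends to $2^{-k}$.

## 4 Marginal-Contribution Based Mechanism

A natural way to protect coalitions is to pay each bundle a fixed fraction of $\mu_b$, because $\mu_b=C_b$ on a minimum cut. These payments are affordable, since $\sum_b\mu_b\le LF$. The obstacle is the speed at which they grow.

Consider an edge of capacity $x$ followed by $k$ parallel two-edge unit paths. As $x$ goes from $k-1$ to $k$, the revenue rises by 1, and so does each of the $2k+1$ marginal contributions. We avoid this by putting a floor under every $\mu_b$. Only bundles above their floors can then grow quickly, and Lemma 1(c) shows that there are few of them.

### 4.1 Definition

We first pay each $s$-$t$ edge its report and delete it. Such an edge adds exactly its capacity to every coalition, and its report affects nobody else's payoff. All the claimed properties therefore pass from the remaining network to the original one. In Sections 4.1 and 4.2, we assume that the network is nonempty and has no $s$-$t$ edges.

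The mechanism has parameters $\tau\in\mathbb R_{++}^B$ and $K$, chosen from the skeleton alone. We call them *admissible* if they are of one of two types.

- **Type I:** $\tau_b=1$ for all $b$, and $K=m$.
- **Type II:** $\tau$ is arbitrary and $K=T+2\Lambda$, where $T=\sum_b\tau_b$ and $\Lambda$ is the maximum of $\sum_{b\in P}1/\tau_b$ over $s$-$t$ paths $P$.

**Definition 2 (FM mechanism).** Given the reports, set
$$w_b=\min\{C_b,\max\{\tau_bF,\mu_b\}\},\qquad W=\sum_bw_b,\qquad R=F-\frac WK,\qquad Z=\sum_bC_b.$$
The *price* of bundle $b$ is
$$y_b=\frac{w_b}{KC_b}+\frac RZ,$$
and an edge $e\in b$ receives $FM_e(c)=c_ey_b$.

Thus bundle $b$ first receives $w_b/K$, and the remainder $R$ is shared in proportion to capacity. The payoffs sum to $W/K+R=F$.

### 4.2 Main properties

**Theorem 1.** *With admissible parameters, the FM mechanism is DSIC, SIR, SP, MP and CM, and has core ratio at least $1/K$. For every skeleton, admissible parameters with*
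$$K\le\min\{\,m,\ 3\sqrt{mL},\ 3n\sqrt{\ln n}\,\}$$
*can be found in polynomial time. The payoffs then require at most $m+1$ max-flow computations and polynomially many arithmetic operations.*

The proof rests on how prices respond to the capacity of one bundle.

**Proposition 2.** *With admissible parameters, $R\ge0$. Moreover, let $C_a$ vary while all other bundle capacities are fixed.*

(i) *For $C_a\le x_a^*$, every price $y_b$, including $y_a$, is nondecreasing.*

(ii) *For $C_a\ge x_a^*$, the payoff $C_ay_a$ of bundle $a$ is nondecreasing.*

*Proof.* For Type I, $w_b\le F$, so $W\le mF$. For Type II, note that $\mu_b>\tau_bF$ implies $\tau_b<1$. Hence $w_b\le\tau_bF+\mu_b/\tau_b$ in all cases, and Lemma 1(c) gives $W\le(T+\Lambda)F$. Thus $R\ge0$ for both types.

(i) Let $M\ni a$ be a cut that is minimum throughout the range. Primes denote derivatives in $C_a$, so $F'=Z'=1$. For every $b$, the slope of $F_{-b}$ is 0 or 1, and hence $0\le\mu_b'\le1$. It follows that $w_b/C_b$ is nondecreasing for $b\ne a$. Also $w_a/C_a=1$ by Lemma 1(b). It remains to show that $R/Z$ is nondecreasing.

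The functions $w_b$ are continuous and piecewise linear. We claim that, outside finitely many points,
$$2W'-\frac WF\le K. \tag{1}$$
Put $D_b=2w_b'-w_b/F$, so that the left side is $\sum_bD_b$. On $M$ we have $w_b=C_b$, and therefore
$$\sum_{b\in M}D_b=2-1=1. \tag{2}$$
For $b\notin M$, one of the following holds locally:

- $w_b=C_b$, which is constant, and then $D_b\le0$;
- $w_b=\tau_bF$, and then $D_b=\tau_b$;
- $w_b=\mu_b>\tau_bF$, and then $D_b\le2\le 2\mu_b/(\tau_bF)$.

For Type I, the third case cannot occur. So $\sum_bD_b\le1+(m-|M|)\le m$.

For Type II, put $A_b=\tau_b+2\mu_b/(\tau_bF)$. The three cases give $D_b\le A_b$ for $b\notin M$. On $M$ we have $\mu_b=C_b\le F$, so
$$\sum_{b\in M}A_b\ \ge\ \sum_{b\in M}\frac{C_b}{F}\Big(\tau_b+\frac2{\tau_b}\Big)\ \ge\ 1.$$
Together with (2) and Lemma 1(c), this gives $\sum_bD_b\le\sum_bA_b\le T+2\Lambda$. This proves (1).

By (1),
$$2R'-\frac RF=1-\frac1K\Big(2W'-\frac WF\Big)\ge0.$$
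The bundles leaving $s$ and the bundles entering $t$ form two disjoint cuts, so $Z\ge2F$. Hence $R'\ge R/(2F)\ge R/Z$, and $(R/Z)'=(R'-R/Z)/Z\ge0$. By continuity, $R/Z$ is nondecreasing on the whole range.

(ii) Now $F$ and $\mu_a$ are constant, so $w_a$ is nondecreasing. For $b\ne a$, the value $F_{-b}$ is nondecreasing, so $\mu_b$ and $w_b$ are nonincreasing. The three quantities
$$\pi=\frac{C_a}{Z},\qquad p=\frac{w_a}{K},\qquad q=F-\frac1K\sum_{b\ne a}w_b$$
are therefore nondecreasing. We have $0\le\pi\le1$, $q-p=R\ge0$, and
$$C_ay_a=(1-\pi)p+\pi q.$$
Raising first $\pi$, and then $p$ and $q$, cannot lower this expression. ∎

*Proof of Theorem 1.*

**DSIC:** Let $e$ belong to bundle $a$. By the two parts of Proposition 2, $C_ay_a$ is nondecreasing in $C_a$. The share $c_e/C_a$ is nondecreasing in $c_e$. Both are nonnegative, and their product is $FM_e(c)$.

**SIR:** Since $F>0$, every $w_b$ is positive. As $R\ge0$, every payoff is positive. An edge that does not join $s$ to $t$ has stand-alone value zero.

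**SP and MP:** Prices depend only on the skeleton and the bundle capacities. Splitting or merging parallel edges changes neither, so the total payoff of the edges involved is unchanged.

**CM:** If raising an edge of bundle $a$ by $x$ raises $F$ by $x$, then $C_a$ stays at most $x_a^*$ by Lemma 1(a). By Proposition 2(i), no price falls.

**Core ratio:** Let $M$ be the set of edges in a minimum cut. Its bundles have $w_b=C_b$, and so $y_b\ge1/K$. For any coalition $S$, the set $S\cap M$ meets every $s$-$t$ path in $S$. Hence $FM(S)\ge c(S\cap M)/K\ge v(S)/K$.

**Choice of parameters:** Type I gives $K=m$. For Type II, assign positive integer lengths $\sigma_b$ to the bundles. Let $D$ be the largest length of an $s$-$t$ path, and let $Q=\sum_b1/\sigma_b$. Take an integer power $\theta$ of two in $[\sqrt{D/Q},\,2\sqrt{D/Q}\,]$, and set $\tau_b=\theta/\sigma_b$. Then
$$K=\theta Q+\frac{2D}{\theta}\le3\sqrt{QD},$$
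because this expression is convex in $\theta$ and equals $3\sqrt{QD}$ at both ends of the interval.

Unit lengths give $Q=m$ and $D=L$. Alternatively, number the nodes $1,\dots,n$ in a fixed topological order, and give bundle $(i,j)$ the length $j-i$. Then $D\le n-1$ and
$$Q\le\sum_{d=1}^{n-1}\frac{n-d}{d}=n\sum_{d=2}^{n}\frac1d\le n\ln n.$$
We use whichever of the three choices has the smallest $K$.

**Computation:** These parameters are rational, have polynomial size, and are computed in polynomial time. Definition 2 requires only the max-flow values $F$ and $F_{-b}$ for $b\in B$. ∎

Huang et al. (2025) also propose studying players who own several edges. Type I parameters give truthfulness in that setting, without any knowledge of who owns what.

**Proposition 3.** *With Type I parameters, the FM mechanism needs one max-flow computation, and $FM(S)$ is nondecreasing in $c_e$ for every coalition $S$ and every $e\in S$. Thus no owner of several edges gains by under-reporting any of them.*

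*Proof.* Here $w_b=\min\{C_b,F\}$, so only $F$ is needed. Let $e$ lie in bundle $a$. While $C_a\le x_a^*$, no payoff falls, by Proposition 2(i).

For $C_a\ge x_a^*$, the value $F$ is constant, each $w_b/C_b$ is nonincreasing, $R$ is nonincreasing and $Z$ is increasing. Thus no price rises, and no player outside $S$ gains. Since the total is constant, $FM(S)$ does not fall. ∎

### 4.3 More discussions on the core ratio

We now ask how much stability is compatible with CM. Source-to-sink edges are allowed again. The key fact is that a bundle in a minimum cut must earn the guaranteed fraction by itself, once capacities are finely divided.

**Lemma 2.** *Let $\phi$ be CM, with core ratio at least $\alpha>0$ on a skeleton $G$. Fix bundle capacities $C$, let $\rho=\lceil\max_bC_b/\min_bC_b\rceil$, and divide every bundle into $r\ge\rho$ edges of equal capacity. Then each bundle $b$ in a minimum cut receives at least $(\alpha-\rho/r)C_b$.*

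*Proof.* The core ratio implies that all payoffs are nonnegative. Let $M\ni b$ be a minimum cut, and fix an edge $e\in b$. One at a time, lower all other edges in the bundles of $M$ to a small $\varepsilon>0$. Call the resulting reports $c'$.

At each step, the capacity of $M$ falls at least as much as that of any other cut. So $M$ stays minimum, and the flow falls by the full amount. CM gives $\phi_e(c')\le\phi_e(c)$. The total revenue at $c'$ is $c_e+O(\varepsilon)$.

Since capacities are positive, $M$ is inclusion-minimal. Some $s$-$t$ path $P$ of the skeleton therefore meets $M$ only in $b$. Let $S$ consist of $e$ and, from each other bundle of $P$, the $\rho$ edges that are paid least at $c'$. Each such group has capacity at least $c_e$, so $S$ has value $c_e$. The groups together receive at most a $\rho/r$ fraction of the revenue. Hence
$$\alpha c_e\le\phi_e(c')+\frac\rho r\big(c_e+O(\varepsilon)\big)\le\phi_e(c)+\frac\rho r\big(c_e+O(\varepsilon)\big).$$
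Let $\varepsilon\to0$ and sum over $e\in b$. ∎

**Theorem 2.** *On every skeleton of depth $L$, every CM mechanism has core ratio at most $1/L$.*

*Proof.* Suppose the ratio is $\alpha>0$. Let $P$ be a longest path, and let $g$ be a flow of value 1 that is positive on every bundle. Take $C=\mathbf 1_P+\varepsilon g$.

The vector $C$ is itself a flow of value $1+\varepsilon$. No bundle enters an initial segment of a topological order. So the bundles leaving any nonempty proper initial segment have total capacity $1+\varepsilon$ and form a minimum cut. Every bundle belongs to such a cut.

Lemma 2, applied to the bundles of $P$, gives $1+\varepsilon\ge(\alpha-\rho/r)L$ for all large $r$. Let $r\to\infty$, and then let $\varepsilon\to0$. ∎

A path has $L=m=n-1$, which gives the last row of Table 1. The bound of Theorem 2 is exact for every *series-parallel* skeleton, that is, one built from single bundles by two-terminal series and parallel compositions.

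**Proposition 4.** *On every series-parallel skeleton, there is a polynomial-time mechanism that is DSIC, SIR, SP, MP and CM and has core ratio $1/L$.*

*Proof.* We pay $c_ey_b$ to $e\in b$, with prices defined along a fixed decomposition of the skeleton. A single bundle has price 1. A parallel composition keeps all prices. In a series composition of $G_1,G_2$, with depths $L_1,L_2$ and flow values $F_1,F_2$, multiply the prices in $G_i$ by
$$\frac{L_i}{L}\cdot\frac{F}{F_i},\qquad\text{where } L=L_1+L_2,\quad F=\min\{F_1,F_2\}.$$
By induction, prices are positive and $\sum_bC_by_b=F$. We verify three further claims by induction. Each is clear for one bundle.

*Some cut has all its prices at least $1/L$.* In a parallel composition, take the union of the two cuts. In a series composition, take the cut of a component with $F_i=F$.

*If raising $C_a$ by $x>0$ raises $F$ by $x$, then no price falls.* Say $a\in G_1$. In either composition, $F_1$ also rises by $x$, so induction applies to $G_1$. In the series case, $F=F_1$ before and after the change. The multiplier of $G_1$ is thus unchanged, and that of $G_2$ rises.

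*The share $C_ay_a/F$ is nondecreasing in $C_a$.* A series composition multiplies the share of $a\in G_1$ by the constant $L_1/L$. A parallel composition multiplies it by $F_1/(F_1+F_2)$, which is nondecreasing.

As in Theorem 1, these claims give ratio at least $1/L$, CM and DSIC, respectively. An $s$-$t$ bundle undergoes only parallel compositions and keeps price 1, so SIR holds. SP and MP hold because prices depend only on the skeleton and the bundle capacities. Theorem 2 shows that the ratio is exactly $1/L$. ∎

On the skeleton of Example 1, the optimal ratio is thus $1/2$, while the MC mechanism has ratio at most $2^{-k}$.

## 5 Conclusion

The five properties of Huang et al. (2025) are compatible with polynomial-time computation and an inverse-polynomial guarantee for every coalition. On acyclic networks with unrestricted parallel edges, the best worst-case core ratio under these properties is exactly $1/m$ in terms of the number of bundles. In terms of the number of nodes, it lies between $1/(3n\sqrt{\ln n})$ and $1/(n-1)$.

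Two gaps remain. We do not know whether the factor $\sqrt{\ln n}$ can be removed. At depth three, our results place the best worst-case ratio between $\Omega(m^{-1/2})$ and $O(m^{-1/7})$ (Appendix A), and the correct exponent is open.

## Appendix A: More Discussions on Shallow Networks

Proposition 4 does not extend to all networks. Under DSIC and CM, no positive guarantee can depend on the depth alone.

**Proposition 5.** *For every integer $k\ge2$, there is a skeleton of depth three with at most $4k^7$ bundles on which every DSIC and CM mechanism has core ratio at most $4/k$.*

*Proof.* **A graph with unique paths.** Let $\Gamma$ have vertex set $\{0,\dots,k\}\times(\mathbb Z_{k^2}\times\mathbb Z_{k^3})$, of size $q=(k+1)k^5$. Its $k^7$ arcs are
$$(i,p)\to\big(i+1,\ p+(a,a^2)\big),\qquad 0\le i<k,\quad 0\le a<k.$$
Call a path from layer $0$ to layer $k$ *straight* if it uses the same $a$ at every step. There are $k^6$ straight paths, and they are arc-disjoint.

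Each straight path is the only path between its endpoints. Indeed, a path with the same endpoints and steps $a_1,\dots,a_k$ satisfies $\sum a_i=ka$ and $\sum a_i^2=ka^2$ as integers, since both sides are smaller than the respective moduli. Hence $\sum(a_i-a)^2=0$.

**The network.** For each vertex $x$ of $\Gamma$, create bundles $(s,x^-)$, $(x^-,x^+)$ and $(x^+,t)$ of capacity 2. For each arc $(x,y)$, create a bundle $(x^-,y^+)$ of capacity 1. The depth is three, $m=3q+k^7\le4k^7$, and $F=2q$. Divide every bundle into $r\ge3$ equal edges.

Let $\phi$ be DSIC and CM, with core ratio $\alpha>0$. Payoffs are nonnegative. So there is a straight path $x_0,\dots,x_k$ whose $k$ arc bundles, forming a set $J$, receive at most $2q/k^6\le3$ in total.

**Moving one unit of capacity.** Lower the bundle $(x_0^+,t)$ from 2 to 1 by lowering each of its edges to $1/r$ in turn. All bundles into $t$ can be saturated throughout, so the flow falls by the full amount at each step. By CM, the payoff of $J$ does not rise.

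Next, raise $(x_k^+,t)$ from 2 to 3 by raising each of its edges to $3/r$ in turn. When its capacity is $2+\theta$, all bundles into $t$ are saturated by sending

- $\theta$ on every bundle of $J$;
- $1$ on $(x_0^-,x_0^+)$, and $2-\theta$ on $(x_i^-,x_i^+)$ for $0<i<k$;
- $2$ on every other bundle $(x^-,x^+)$.

So the flow rises by the full amount at each step. By CM and DSIC, no payoff falls, while the revenue rises by 1. Thus $J$ now receives at most 4.

**The bundles of $J$ lie in minimum cuts.** At the final capacities, every maximum flow saturates all bundles at $s$ and at $t$. Conservation at $x^-$ and $x^+$ shows that its values on the arc bundles form a unit flow from $x_0$ to $x_k$ in $\Gamma$. As $\Gamma$ is acyclic and has only one such path, every maximum flow saturates $J$.

Each bundle of $J$ therefore lies in a minimum cut. Otherwise, a slight decrease of its capacity would preserve $F$ and yield a maximum flow that does not saturate it. Lemma 2, with $\rho=3$, now gives $k(\alpha-3/r)\le4$. Let $r\to\infty$. ∎
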